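# Implicit Kernel Learning Makes MMD GAN Converge in Relative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Kernel Learning (IKL) trains a generative model against a kernel whose spectral distribution is learned under a variance constraint. The resulting MMD loss is known to be weak and continuous. These properties do not show that training finds the data distribution, or that learning the kernel helps.

We prove both for a version of MMD GAN with annealed noise on the data and residual generator updates. Suppose the target on $\mathbb R^d$ has a log-density ratio to the Gaussian whose Barron norm stays bounded under smoothing. From $n$ samples, the last iterate reaches Kullback–Leibler error $O(\sqrt{d/n})$, which is minimax optimal for $4d\le n\le d^3$. At a given accuracy, the numbers of generator updates and random features do not depend on $d$. With any predefined kernel, the same training needs superpolynomially many in $d$, even with unlimited data. We assume that each kernel learning step is solved approximately, and we assume nothing about the trajectory of the generator.

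## 1 Introduction

Maximum mean discrepancy (MMD) compares two distributions through a kernel (Gretton et al., 2012). It is easy to estimate and to differentiate, which makes it a popular loss for generative models. Its performance depends heavily on the kernel, so MMD GAN learns the kernel adversarially (Li et al., 2017; Bińkowski et al., 2018).

Li et al. (2019) proposed *Implicit Kernel Learning* (IKL), in which a network samples the frequencies of a shift-invariant kernel. They proved that the resulting loss metrizes weak convergence, using a bound on the variance of the frequencies. They also found that it trains better generators than predefined kernels. Their intuition is that a learned kernel gives the generator a stronger signal.

There are two obstacles to turning this intuition into a guarantee. First, the loss is not convex in the generator. Convergence results for MMD descent typically need a special kernel, a good initialization, or a condition on the trajectory (Arbel et al., 2019; Chizat et al., 2026; Tian et al., 2026). Second, a small loss is not enough. A discriminator that can be estimated from $n$ samples barely distinguishes the target from a distribution on $n$ points (Arora et al., 2017). A guarantee in a strong metric must therefore come from the training dynamics or from restrictions on the generator.

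In this paper, we show that the dynamics of IKL overcome both obstacles. Our results are as follows.

- **Convergence in relative entropy.** With $d/\epsilon^2$ samples and $\mathrm{poly}(1/\epsilon)$ generator updates, the generator has KL error $O(\epsilon)$ (Theorem 1). The target class is nonparametric and includes multimodal distributions.
- **Optimality.** No estimator has a better rate on this class for $d\le n\le d^3$ (Theorem 3).
- **Necessity of kernel learning.** For every $q$, the class contains targets on which any predefined kernel needs $d^{\Omega(q)}$ updates or features to reach a constant accuracy (Theorem 4).

We review IKL in Section 2 and state the algorithm and its guarantees in Section 3. Section 4 treats predefined kernels, and Section 5 discusses the limits of the results. All proofs are in the appendix.

## 2 Kernel Learning

We write $\gamma=\mathcal N(0,I_d)$ and $\phi_\mu(\omega)=\int e^{i\omega\cdot x}\,d\mu(x)$. The symbols $C,c$ denote positive absolute constants that may change from line to line.

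By Bochner's theorem, every continuous real shift-invariant kernel with $k(0)=1$ has the form $k_\Lambda(x-y)=\int\cos(\omega\cdot(x-y))\,d\Lambda(\omega)$ for a probability measure $\Lambda$. For distributions $Q,P$, put $\delta=\phi_Q-\phi_P$. The squared MMD and its *witness* are

$$
M_\Lambda(Q,P)=\int|\delta|^2\,d\Lambda,\qquad
f_\Lambda(z)=\int k_\Lambda(z-x)\,d(Q-P)(x)=\mathrm{Re}\int e^{i\omega\cdot z}\,\overline{\delta(\omega)}\,d\Lambda(\omega).\tag{1}
$$

Both are linear in $\Lambda$.

### 2.1 Implicit Kernel Learning

IKL represents $\Lambda$ as the law of $h_\psi(\nu)$, where $\nu$ is noise and $h_\psi$ is a learned sampler. We use the variance constraint of Li et al. (2019), and we clip the sampler at a radius set by an accuracy parameter $\epsilon\in(0,1/2]$:

$$
\mathcal K=\Big\{\Lambda:\ \int|\omega|^2d\Lambda\le1,\ \ |\omega|\le1/\epsilon\ \ \Lambda\text{-a.s.}\Big\},\qquad
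M_*(Q,P)=\max_{\Lambda\in\mathcal K}M_\Lambda(Q,P).
$$

We impose no symmetry on the sampler, since $k_\Lambda$ is real for every $\Lambda$. The function $\sqrt{M_*}$ satisfies the triangle inequality. For $\Lambda\in\mathcal K$, we have $|\nabla f_\Lambda|\le2$ and $\|\nabla^2f_\Lambda\|\le2$ everywhere.

## 3 MMD GAN with IKL

Let $\hat P$ be the empirical distribution of $n$ independent samples from $P$. For a distribution $\mu$ and a noise level $s\ge0$, let $\mu^s$ be the law of

$$
e^{-s}x+\sigma_sz,\qquad x\sim\mu,\quad z\sim\gamma,\quad\sigma_s^2=1-e^{-2s},
$$

with $x$ and $z$ independent. Thus $\mu^0=\mu$ and $\mu^\infty=\gamma$.

### 3.1 Training MMD GAN with IKL

Algorithm 1 alternates between learning the kernel and taking a gradient step with fresh random features. It uses three familiar devices. The noise on the data is annealed (Sønderby et al., 2017). The gradient of the witness is penalized, in a zero-centered variant of the penalty of Bińkowski et al. (2018). The generator follows the functional gradient, so each update appends a residual layer (Nitanda and Suzuki, 2018).

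> **Algorithm 1: Annealed MMD GAN with IKL**
>
> **Input:** $\hat P$ and $\epsilon\in(0,1/2]$.
>
> **Define** $\eta=\epsilon^6$, $\tau=\epsilon\eta$, $m=\lceil\epsilon^{-8}\rceil$, $N=\lceil\tau^{-1}\log(1/\epsilon)\rceil$ and $s_t=(N-t)\tau$. Let $g_0=\mathrm{id}$, and let $Q_t$ denote the law of $g_t(z)$ for $z\sim\gamma$.
>
> **For** $t=1,\dots,N$:
>
> 1. *Kernel step.* For the pair $(Q_{t-1},\hat P^{s_t})$, choose a sampler whose law $\Lambda_t\in\mathcal K$ maximizes, to within $\epsilon^{14}$,
> $$M_\Lambda-\eta\,\mathbb E_{Q_{t-1}}|\nabla f_\Lambda|^2\qquad\text{over }\Lambda\in\mathcal K.\tag{2}$$
> 2. *Sampling.* Draw independent $\omega_j\sim\Lambda_t$, $x_j\sim Q_{t-1}$ and $y_j\sim\hat P^{s_t}$ for $j\le m$. Set
> $$\tilde f(z)=\frac1m\sum_{j=1}^m\big[\cos(\omega_j\cdot(z-x_j))-\cos(\omega_j\cdot(z-y_j))\big].$$
> 3. *Generator step.* Set $g_t=(\mathrm{id}-\eta\nabla\tilde f)\circ g_{t-1}$.

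The objective (2) involves only expectations under $\Lambda$, so it needs no spectral density. Small samplers are expressive enough for it. Indeed, (2) is concave with curvature $O(\eta)$, so $O(\epsilon^{-8})$ Frank–Wolfe iterations reach the tolerance (Jaggi, 2013). Each iteration is a linear problem with one moment constraint and has a solution with two atoms.

### 3.2 Property of MMD GAN with IKL

For a function $u(x)=\int e^{i\xi\cdot x}d\mu(\xi)$, define the norm

$$
\|u\|_{\mathcal B}=\int(1+|\xi|)^2\,d|\mu|(\xi).
$$

This is a second-order version of the norm of Barron (1993), and it is submultiplicative.

**Assumption 1.** $P$ has a positive density $\rho$ with respect to $\gamma$, and
$$\big\|\log\big(\rho*\mathcal N(0,aI_d)\big)\big\|_{\mathcal B}\le B\qquad\text{for all }a\in[0,1].$$

The assumption concerns only the target. We write $u_s=\log(dP^s/d\gamma)$.

**Theorem 1 (Convergence).** *Let Assumption 1 hold, let $\epsilon\in(0,1/2]$, and let $n\ge d/\epsilon^2$. With probability at least $1-e^{-n\epsilon^2}$ over the sample, Algorithm 1 satisfies*

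$$
\mathbb E\,\mathrm{KL}(Q_N\|P)+\mathbb E\sum_{t=1}^N\tau\int\big|\epsilon^{-1}\nabla f_{\Lambda_t}+\nabla u_{s_t}\big|^2\,dQ_{t-1}\ \le\ e^{C(1+B^2)}\,\epsilon .
$$

*The expectation is over the randomness of the algorithm. The bound also holds when $\hat P=P$.*

For $n\ge4d$, the choice $\epsilon=\sqrt{d/n}$ gives KL error $O_B(\sqrt{d/n})$. Pinsker's inequality then gives total variation error $O_B((d/n)^{1/4})$. The algorithm does not need to know $B$.

The second term identifies the signal that the learned kernel provides. On average, the update $-\eta\nabla f_{\Lambda_t}$ is close to $\tau\nabla u_{s_t}$. This is a step of the probability flow of a diffusion model (Song et al., 2021), although Algorithm 1 never fits a score.

Theorem 1 does not follow from the loss being small. The distribution $\hat P$ has zero training loss, and population loss $O_B(\epsilon^2)$ by Lemma 5, yet its total variation distance from $P$ is one.

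**Proposition 2.** *Assumption 1 holds in the following cases.*

*(a) If $\|\rho-1\|_{\mathcal B}\le1/2$, it holds with $B=1$.*

*(b) Suppose $\rho(x)\propto e^{U(Vx)}$, where $V\in\mathbb R^{r\times d}$ has orthonormal rows, $U(y)=\int_{\mathbb R^r}e^{i\xi\cdot y}\hat U(\xi)\,d\xi$ is real, and $\|U\|_{\mathcal B}<\infty$. Then it holds with $B$ depending only on $U$, and not on $d$ or $V$.*

Part (b) requires no smallness or convexity, so it allows any number of well-separated modes in an unknown subspace. With $r=d$ and $U\in C_c^\infty$, these targets are dense in total variation among all densities.

**Theorem 3 (Optimality).** *Let $d\ge2$ and $d\le n\le d^3$. For every estimator $\hat Q$ based on $n$ samples, there is a $P$ satisfying Assumption 1 with $B=1$ such that $\mathrm{KL}(\hat Q\|P)\ge c\sqrt{d/n}$ with probability at least $2/5$.*

**Idea of the Proof.** We follow the quantity

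$$
\frac{M_*(Q,\hat P^s)}{2\epsilon}+\mathrm{KL}(Q\|\gamma)-\mathrm{KL}(P^s\|\gamma)\tag{3}
$$

along training. The optimality of the kernel is used in two main ways.

First, the learned kernel is nearly as good as any kernel concentrated on one frequency. The loss therefore controls the discrepancy on every Barron function, including $u_s$. This makes (3) an upper bound on $\mathrm{KL}(Q\|P^s)$, up to $O_B(\epsilon)$.

Second, the learned kernel is nearly as good as its own rescalings. This produces a negative term in the change of $\mathrm{KL}(Q\|\gamma)$. That term absorbs the high-frequency error made when $Q$ and $P^s$ are transported together. Gronwall's inequality finishes the proof.

The quantity (3) is a modulated free energy in the sense of Bresch et al. (2019). The second step is related to the flow interchange of Matthes et al. (2009) and to the contractivity of Fourier metrics (Carrillo and Toscani, 2007). Lin and Rigollet (2026) also use entropy to study flows of interaction energies with nonnegative spectrum.

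**Comparison with Existing Works.** Yang and E (2021) obtain a Wasserstein rate $n^{-1/6}$ for adversarial training. They replace the generator by a density, which makes the problem convex, and they tie the target to the RKHS of a fixed kernel. Bai et al. (2019) control strong distances by matching the discriminator class to a restricted generator class, and do not analyze training.

For MMD flows, Chizat et al. (2026) treat Sobolev-type kernels on the torus. Tian et al. (2026) obtain rates in MMD under a source condition on the trajectory. Galashov et al. (2025) use noise-dependent MMD critics. Lempereur et al. (2026) match prescribed moments along a noising path, with the maximum entropy model as the goal.

Cole and Lu (2024) study score-based models under a related Barron condition on the target. Dogariu and Bruna (2026) separate a sampler based on Barron geometry from Stein variational descent with Gaussian or Matérn kernels. Their comparison concerns sampling from a known density, and their lower bound is $\Omega(d)$ steps.

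To our knowledge, Theorem 1 is the first guarantee for the iterates of an MMD GAN that holds in relative entropy with a number of samples linear in the dimension.

## 4 MMD GAN with Predefined Kernels

We now remove the kernel step. The hard targets differ from the Gaussian along one hidden direction and match its low-order moments, as in Diakonikolas et al. (2017).

Fix $q\ge1$. Choose a nonzero real $\chi\in C_c^\infty(\mathbb R)$ that is orthogonal in $L^2(\mathcal N(0,1))$ to all polynomials of degree less than $q$. Scale it so that $\|\chi\|_{\mathcal B}\le1/2$. For a unit vector $v$, set

$$
dP_v=(1+\chi(v\cdot x))\,d\gamma .
$$

By Proposition 2(a), every $P_v$ satisfies Assumption 1 with $B=1$.

**Theorem 4 (Predefined kernels).** *There is $c_q>0$, independent of $d$, with the following property. Let $d\ge16$, let $v$ be uniform on the sphere, and run steps 2 and 3 of Algorithm 1 with $\hat P=P_v$. Then $\mathrm{TV}(Q_N,P_v)\ge c_q$ with probability at least $1/2$ in each of the following cases.*

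*(a) The spectral distributions $\Lambda_t$, step sizes and noise levels are arbitrary but fixed in advance, and $Nm\le c_qd^q$.*

*(b) One fixed $\Lambda$ with $\int|\omega|^2d\Lambda\le1$ is used, with the exact witness $f_\Lambda$ in place of $\tilde f$. The step sizes lie in $[0,1/2]$, the noise levels are nonincreasing, and $N\le c_qd^{q/2}$.*

Case (a) covers every schedule of kernels and bandwidths. Case (b) shows that the failure is not caused by sampling features. On the same targets, Theorem 1 reaches any constant accuracy with $N$ and $m$ independent of $d$.

## 5 Discussion

The variance constraint was introduced in IKL to make the loss continuous. Our results show that it also defines a useful class of critics for training. The class is small enough to estimate from $O(d)$ samples, and rich enough that its best response steers the generator to the target in relative entropy. No predefined kernel provides this signal uniformly over the targets.

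The results have three limits.

- We count samples, generator updates and features, but not the cost of solving (2). That cost is unlikely to be polynomial in both $d$ and $1/\epsilon$ for all targets, since hidden-direction families are hard for statistical query algorithms (Diakonikolas et al., 2017).
- Algorithm 1 anneals the data, grows the generator, and uses no learned embedding. We do not prove convergence for gradient descent on a fixed generator architecture.
- The powers of $\epsilon$ are not optimized, and we do not know whether the exponential dependence on $B$ is necessary.

## A Proof of Theorem 1

Let $L=\Delta-x\cdot\nabla$ be the Ornstein–Uhlenbeck generator, and let $I(s)=\int|\nabla u_s|^2dP^s$. We use the following standard facts (Bakry et al., 2014). For smooth $F$ with bounded derivatives, and $\mu$ with finite second moment,

$$
\frac{d}{ds}\int F\,d\mu^s=\int LF\,d\mu^s,\qquad\int LF\,dP^s=-\int\nabla F\cdot\nabla u_s\,dP^s.
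$$

Moreover, $\frac{d}{ds}\mathrm{KL}(P^s\|\gamma)=-I(s)$, and $I$ is nonincreasing.

For a signed measure $\mu$ with finite first moment, direct differentiation gives

$$
\int Le^{i\omega\cdot x}\,d\mu=-|\omega|^2\phi_\mu(\omega)-\omega\cdot\nabla\phi_\mu(\omega).\tag{4}
$$

By Mehler's formula, $u_s(x)=\log(\rho*\mathcal N(0,\sigma_s^2I_d))(e^{-s}x)$. Assumption 1 therefore gives $u_s=\int e^{i\xi\cdot x}d\mu_s(\xi)$ with

$$
\int(1+|\xi|)\,d|\mu_s|\le B,\qquad\int|\xi|(1+|\xi|)\,d|\mu_s|\le Be^{-s}.\tag{5}
$$

In particular, $|u_s|\le B$ and $I(s)\le B^2$.

### A.1 The Sample

**Lemma 5.** *Let $\Gamma=\phi_{\hat P}-\phi_P$ and $K=C_0(1+B)$, where $C_0\ge1$ is a large absolute constant. With probability at least $1-e^{-n\epsilon^2}$,*

$$
|\Gamma(\zeta)|+|\nabla\Gamma(\zeta)|\le K\epsilon(1+|\zeta|)^{1/2}\ \text{ for all }\zeta,\qquad\sup_{|w|=1}\mathbb E_{\hat P}(w\cdot x)^2\le K.\tag{6}
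$$

*Proof.* Since $\rho\le e^B$, we have $\mathbb E_Pe^{(w\cdot x)^2/4}\le\sqrt2e^B$ for unit $w$. Jensen's inequality gives $\|w\cdot x\|_{\psi_2}^2\le8(1+B)$. Consider the functions

$$
G_\theta(x)=(b+w\cdot x)e^{i\zeta\cdot x}+(w'\cdot x)^2,\qquad\theta=(b,w,w',\zeta),\quad|b|,|w|,|w'|\le1.
$$

The inequality $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$ gives

$$
\|G_\theta\|_{\psi_1}\le C(1+B),\qquad\|G_\theta-G_{\theta'}\|_{\psi_1}\le C(1+B)|\theta-\theta'|.
$$

Put $\ell=n\epsilon^2\in[d,n]$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), for any fixed $G$ and $\lambda\ge1$,

$$
\Big|\int G\,d(\hat P-P)\Big|\le C\|G\|_{\psi_1}\lambda\epsilon\qquad\text{with probability at least }1-4e^{-\lambda\ell}.
$$

For integers $r,j\ge0$, the parameters with $|\zeta|\le2^r$ have a $2^{-j}$-net of size at most $e^{Cd(1+r+j)}$. We apply Bernstein's inequality with $\lambda=C'(1+r+j)$. For $j=0$, we apply it to $G_\theta$ at each net point. For $j\ge1$, we apply it to $G_\theta-G_{\theta'}$, where $\theta$ is a net point and $\theta'$ is its nearest point in the previous net.

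For large $C'$, a union bound over all $r,j$ gives total failure probability at most $e^{-\ell}$. Summing along each chain gives

$$
\sup_{|\zeta|\le2^r}\Big|\int G_\theta\,d(\hat P-P)\Big|\le C(1+B)\epsilon\sum_{j\ge0}2^{-j}(1+r+j)\le C(1+B)(1+r)\epsilon.
$$

For the least $r\geq0$ with $|\zeta|\le2^r$, we have $1+r\le C(1+|\zeta|)^{1/2}$. Keeping only one of $b,w,w'$ nonzero at a time yields (6). ∎

Condition (6) also holds for $\hat P=P$. From now on we fix $\hat P$ satisfying (6). We will use

$$
\phi_{\hat P^s}(\omega)-\phi_{P^s}(\omega)=e^{-\sigma_s^2|\omega|^2/2}\,\Gamma(e^{-s}\omega).\tag{7}
$$

### A.2 The Lyapunov Function

For $Q$ with $\mathrm{KL}(Q\|\gamma)<\infty$, define

$$
D(Q,s)=\sqrt{M_*(Q,\hat P^s)}+K\epsilon,
$$

$$
\mathcal E(Q,s)=\frac{M_*(Q,\hat P^s)}{2\epsilon}+\mathrm{KL}(Q\|\gamma)-\mathrm{KL}(P^s\|\gamma)+19K^2\epsilon.
$$

**Lemma 6.** *Let $D=D(Q,s)$ and $\delta=\phi_Q-\phi_{\hat P^s}$. For all $\xi\in\mathbb R^d$,*

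$$
|\delta(\xi)|\le2D(1+|\xi|),\qquad|\phi_Q(\xi)-\phi_{P^s}(\xi)|\le3D(1+|\xi|).\tag{8}
$$

*Moreover, $\mathcal E(Q,s)\ge\mathrm{KL}(Q\|P^s)+D^2/(8\epsilon)$.*

*Proof.* Suppose $|\xi|\le1/\epsilon$. The measure with mass $(1+|\xi|)^{-2}$ at $\xi$ and the remaining mass at $0$ lies in $\mathcal K$. Hence $|\delta(\xi)|\le\sqrt{M_*}\,(1+|\xi|)$. If $|\xi|>1/\epsilon$, then $|\delta(\xi)|\le2\le2\epsilon|\xi|$. This proves the first bound in (8). The second follows from (6) and (7).

Next, we have the identity

$$
\mathrm{KL}(Q\|\gamma)-\mathrm{KL}(P^s\|\gamma)=\mathrm{KL}(Q\|P^s)+\int u_s\,d(Q-P^s).
$$

By (5) and (8), the last integral has absolute value at most $3BD\le D^2/(8\epsilon)+18K^2\epsilon$. Also $M_*\ge D^2/2-K^2\epsilon^2$. Substituting both bounds into $\mathcal E$ proves the claim. ∎

### A.3 The Drift

For a function $F$, define

$$
\mathcal D(Q,s,F)=-\int|\nabla F|^2dQ+\int LF\,d(Q+\hat P^s)-I(s).
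$$

Lemma 8 will show that this is the rate of change of $\mathcal E$, up to small errors. Put

$$
a(s)=B^2e^{-2s}+e^{-s}\max(\sigma_s,\epsilon)^{-3/2}.
$$

**Lemma 7.** *Let $\Lambda\in\mathcal K$ satisfy $M_\Lambda(Q,\hat P^s)\ge M_*(Q,\hat P^s)-5\eta$. Let $f$ be its witness, $F=f/\epsilon$ and $D=D(Q,s)$. Then*

$$
\mathcal D(Q,s,F)\le-\int|\nabla(F+u_s)|^2dQ+Ca(s)\frac{D^2}{\epsilon}+C\epsilon^2\big(K+\mathrm{KL}(Q\|\gamma)\big).
$$

*Proof.* Write $u=u_s$, $\beta=Be^{-s}$ and $J=\int|\omega|^2|\delta|^2d\Lambda$. Decompose

$$
Q+\hat P^s=(Q-\hat P^s)+2(\hat P^s-P^s)+2P^s.
$$

Integrating by parts against $P^s$ and completing the square gives

$$
\mathcal D=-\int|\nabla(F+u)|^2dQ+T_1+T_2+T_3+T_4,
$$

where

$$
\begin{aligned}
T_1&=\int LF\,d(Q-\hat P^s),&T_2&=2\int\nabla F\cdot\nabla u\,d(Q-P^s),\\
T_3&=\int|\nabla u|^2\,d(Q-P^s),&T_4&=2\int LF\,d(\hat P^s-P^s).
\end{aligned}
$$

*The term $T_1$.* Let $A(\lambda)=\int|\delta(\lambda\omega)|^2d\Lambda(\omega)$. By (1) and (4),

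$$
\epsilon T_1=-J-\tfrac12A'(1).
$$

Shrinking the output of the sampler keeps its law in $\mathcal K$. Hence $A(\lambda)\le A(1)+5\eta$ for $\lambda\in[0,1]$.

For unit $w$, the Donsker–Varadhan inequality gives $\mathbb E_Q(w\cdot x)^2\le4\mathrm{KL}(Q\|\gamma)+2$. By (6), $\mathbb E_{\hat P^s}(w\cdot x)^2\le K$. Let $\kappa$ be the larger of these two bounds. Then

$$
|\partial_\lambda\delta(\lambda\omega)|\le2\sqrt\kappa|\omega|,\qquad|\partial_\lambda^2\delta(\lambda\omega)|\le2\kappa|\omega|^2,
$$

so $|A''|\le16\kappa$. Taylor's formula gives

$$
A(1)-\epsilon^3A'(1)-8\kappa\epsilon^6\le A(1-\epsilon^3)\le A(1)+5\epsilon^6.
$$

Thus $A'(1)\ge-(5+8\kappa)\epsilon^3$, and

$$
T_1\le-J/\epsilon+C\kappa\epsilon^2.
$$

*The term $T_2$.* We have

$$
\nabla f\cdot\nabla u=-\mathrm{Re}\iint(\omega\cdot\xi)\,e^{i(\omega+\xi)\cdot x}\,\overline{\delta(\omega)}\,d\mu_s(\xi)\,d\Lambda(\omega).
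$$

Apply (8) at the frequency $\omega+\xi$, and use $1+|\omega+\xi|\le(1+|\omega|)(1+|\xi|)$ and (5). Since $\int(1+|\omega|)^2d\Lambda\le4$, the Cauchy–Schwarz inequality gives

$$
\epsilon|T_2|\le6\beta D\int|\omega||\delta(\omega)|(1+|\omega|)\,d\Lambda\le12\beta D\sqrt J\le J+36\beta^2D^2.
$$

*The term $T_3$.* Expanding $|\nabla u|^2$ in the same way and using $D\ge\epsilon$ gives

$$
|T_3|\le3\beta^2D\le3\beta^2D^2/\epsilon.
$$

*The term $T_4$.* Put $\zeta=e^{-s}\omega$. By (4) and (7),

$$
\int Le^{i\omega\cdot x}\,d(\hat P^s-P^s)=-e^{-\sigma_s^2|\omega|^2/2}\big(|\zeta|^2\Gamma(\zeta)+\zeta\cdot\nabla\Gamma(\zeta)\big).
$$

For $|\omega|\le1/\epsilon$, (6) bounds the modulus of this expression by

$$
K\epsilon e^{-s}|\omega|(1+|\omega|)^{3/2}e^{-\sigma_s^2|\omega|^2/2}\le CK\epsilon\,e^{-s}\max(\sigma_s,\epsilon)^{-3/2}|\omega|.
$$

Multiply by $|\delta(\omega)|\le2D(1+|\omega|)$ and integrate against $\Lambda$. Since $K\epsilon\le D$, we get $|T_4|\le Ca(s)D^2/\epsilon$.

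When the four bounds are added, the terms containing $J$ cancel, and the lemma follows. ∎

### A.4 One Iteration

Write $\mathcal E_t=\mathcal E(Q_t,s_t)$ and $F_t=f_{\Lambda_t}/\epsilon$. Let $\mathbb E_t$ denote expectation over step 2 of iteration $t$, given everything before it.

**Lemma 8.** *For $1\le t\le N$,*

$$
\mathbb E_t\mathcal E_t\le\mathcal E_{t-1}+\tau\,\mathcal D(Q_{t-1},s_t,F_t)+\tau\big(I(s_t)-I(s_{t-1})\big)+CK\tau\epsilon^2.
$$

*Proof.* Write $Q=Q_{t-1}$, $s=s_t$, $\Lambda=\Lambda_t$ and $f=f_\Lambda$. Norms and inner products of vector fields are in $L^2(Q)$. Losses and witnesses without arguments refer to $(Q,\hat P^s)$.

The function $\tilde f$ and its derivatives are unbiased estimates of $f$ and its derivatives. The variance constraint gives

$$
\mathbb E_t\|\nabla\tilde f\|^2\le4,\qquad\mathbb E_t\|\nabla\tilde f-\nabla f\|^2\le4/m\le4\epsilon^8.\tag{9}
$$

*Optimality of the kernel.* Fix $\Lambda'\in\mathcal K$ with witness $f'$, and put

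$$
G=M_{\Lambda'}-M_\Lambda-2\eta\langle\nabla f'-\nabla f,\nabla f\rangle.
$$

Replacing $\Lambda$ by $(1-\theta)\Lambda+\theta\Lambda'$ changes (2) by $\theta G-\eta\theta^2\|\nabla f'-\nabla f\|^2$. This change is at most $\epsilon^{14}$, and $\|\nabla f'-\nabla f\|^2\le16$. Taking $\theta=\epsilon^4$ gives $G\le17\eta\epsilon^4$, that is,

$$
M_{\Lambda'}-2\eta\langle\nabla f',\nabla f\rangle\le M_\Lambda-2\eta\|\nabla f\|^2+17\eta\epsilon^4.\tag{10}
$$

*Moving the generator.* Expanding the square gives

$$
M_{\Lambda'}(Q_t,\hat P^s)=M_{\Lambda'}+2\int f'\,d(Q_t-Q)+M_{\Lambda'}(Q_t,Q).
$$

We have $\|\nabla^2f'\|\le2$ and $|\phi_{Q_t}(\omega)-\phi_Q(\omega)|\le\eta|\omega|\,\|\nabla\tilde f\|$. Hence

$$
\begin{aligned}
M_{\Lambda'}(Q_t,\hat P^s)&\le M_{\Lambda'}-2\eta\langle\nabla f',\nabla\tilde f\rangle+3\eta^2\|\nabla\tilde f\|^2\\
&\le M_{\Lambda'}-2\eta\langle\nabla f',\nabla f\rangle+4\eta\|\nabla\tilde f-\nabla f\|+3\eta^2\|\nabla\tilde f\|^2.
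\end{aligned}
$$

After applying (10), the right side no longer depends on $\Lambda'$. We maximize over $\Lambda'$ and then take expectations using (9):

$$
\mathbb E_tM_*(Q_t,\hat P^s)\le M_\Lambda-2\eta\|\nabla f\|^2+C\eta\epsilon^4.\tag{11}
$$

*Moving the target.* Expanding the square again gives

$$
M_*(Q,\hat P^{s+\tau})\ge M_\Lambda(Q,\hat P^{s+\tau})\ge M_\Lambda-2\int f\,d(\hat P^{s+\tau}-\hat P^s).
$$

Differentiate $\phi_{\hat P^r}(\omega)=\mathbb E_{\hat P}\exp(ie^{-r}\omega\cdot x-\sigma_r^2|\omega|^2/2)$ and use (6). For $r\ge0$ and $|\omega|\le1/\epsilon$, this gives

$$
|\partial_r\phi_{\hat P^r}(\omega)|\le(\sqrt K+\epsilon^{-1})|\omega|,\qquad|\partial_r^2\phi_{\hat P^r}(\omega)|\le CK\epsilon^{-2}(1+|\omega|^2).\tag{12}
$$

Since $\tau^2\epsilon^{-2}=\eta^2$, Taylor's formula yields

$$
M_\Lambda\le M_*(Q,\hat P^{s+\tau})+2\tau\int Lf\,d\hat P^s+CK\eta^2.\tag{13}
$$

*Entropy of the generator.* At every point, $\|\nabla^2\tilde f\|_{\mathrm F}\le\frac2m\sum_j|\omega_j|^2\le2\epsilon^{-2}$. Thus $\eta\|\nabla^2\tilde f\|_{\mathrm F}\le1/2$, and $T=\mathrm{id}-\eta\nabla\tilde f$ is a diffeomorphism. We change variables and use $-\log(1-b)\le b+b^2$ for $|b|\le1/2$:

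$$
\begin{aligned}
\mathrm{KL}(Q_t\|\gamma)-\mathrm{KL}(Q\|\gamma)&=\int\Big(-\log\det\nabla T+\frac{|T(x)|^2-|x|^2}{2}\Big)dQ\\
&\le\eta\int L\tilde f\,dQ+\eta^2\int\Big(\|\nabla^2\tilde f\|_{\mathrm F}^2+\tfrac12|\nabla\tilde f|^2\Big)dQ.
\end{aligned}
$$

In particular, all these relative entropies are bounded random variables, by induction on $t$. Since $\mathbb E_t(\frac1m\sum_j|\omega_j|^2)^2\le1+\epsilon^{-2}/m\le2$, we obtain

$$
\mathbb E_t\mathrm{KL}(Q_t\|\gamma)\le\mathrm{KL}(Q\|\gamma)+\eta\int Lf\,dQ+C\eta^2.\tag{14}
$$

*Entropy of the target.* Since $I$ is nonincreasing,

$$
\mathrm{KL}(P^s\|\gamma)-\mathrm{KL}(P^{s+\tau}\|\gamma)=\int_s^{s+\tau}I(r)\,dr\ge\tau I(s_{t-1}).\tag{15}
$$

Combine (11) and (13), divide by $2\epsilon$, add (14), and subtract (15). The substitutions $f=\epsilon F_t$ and $\tau=\epsilon\eta$ give the lemma. ∎

### A.5 Conclusion

The penalty in (2) lies in $[0,4\eta]$, and $\epsilon^{14}\le\eta$. Hence $\Lambda_t$ satisfies the hypothesis of Lemma 7 at $(Q_{t-1},s_t)$.

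By (12), $\sqrt{M_*(\hat P^{s_t},\hat P^{s_{t-1}})}\le\tau(\sqrt K+\epsilon^{-1})\le K\epsilon$. The triangle inequality gives $D(Q_{t-1},s_t)\le2D(Q_{t-1},s_{t-1})$. Lemma 6 and $|u_s|\le B$ then give

$$
D(Q_{t-1},s_t)^2/\epsilon\le32\,\mathcal E_{t-1},\qquad\mathrm{KL}(Q_{t-1}\|\gamma)\le\mathcal E_{t-1}+B.
$$

Put $R_t=\int|\nabla(F_t+u_{s_t})|^2dQ_{t-1}$. Lemmas 7 and 8 yield

$$
\mathbb E\,\mathcal E_t+\tau\,\mathbb ER_t\le\big(1+C\tau(a(s_t)+\epsilon^2)\big)\,\mathbb E\,\mathcal E_{t-1}+\tau\big(I(s_t)-I(s_{t-1})\big)+CK\tau\epsilon^2.\tag{16}
$$

The function $a$ is nonincreasing, and $\sigma_s^{-3/2}=O(s^{-3/4})$ near zero. Therefore

$$
\sum_{t=1}^N\tau a(s_t)\le\tau a(0)+\int_0^\infty a(s)\,ds\le C(1+B^2).
$$

Also $N\tau\epsilon^2\le\epsilon$. The terms $\tau(I(s_t)-I(s_{t-1}))$ are nonnegative and sum to at most $\tau B^2$.

It remains to bound $\mathcal E_0$. We have $Q_0=\gamma=\gamma^{s_0}$ and $e^{-s_0}\le\epsilon$, so

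$$
|\phi_\gamma(\omega)-\phi_{\hat P^{s_0}}(\omega)|\le|\phi_\gamma(e^{-s_0}\omega)-\phi_{\hat P}(e^{-s_0}\omega)|\le(1+\sqrt K)\,\epsilon|\omega|.
$$

Hence $M_*(Q_0,\hat P^{s_0})\le4K^2\epsilon^2$ and $\mathcal E_0\le21K^2\epsilon$.

Since $\mathcal E_t\ge0$ and $R_t\ge0$, the discrete Gronwall inequality applied to (16) gives

$$
\mathbb E\,\mathcal E_N+\sum_{t=1}^N\tau\,\mathbb ER_t\le e^{C(1+B^2)}\epsilon.
$$

Finally, $s_N=0$, so Lemma 6 gives $\mathcal E_N\ge\mathrm{KL}(Q_N\|P)$. ∎

## B Proof of Proposition 2

(a) Gaussian convolution fixes constants and does not increase $\|\cdot\|_{\mathcal B}$. Thus $\|\rho*\mathcal N(0,aI_d)-1\|_{\mathcal B}\le1/2$. The norm is submultiplicative, so the power series of the logarithm has norm at most $\sum_{j\ge1}2^{-j}/j=\log2$.

(b) Let $\mathcal A$ be the Banach algebra of functions on $\mathbb R^r$ of the form $b+\int e^{i\xi\cdot y}G(\xi)\,d\xi$ with finite norm $\|\cdot\|_{\mathcal B}$. Wiener's lemma for polynomial weights states that the spectrum of an element of $\mathcal A$ is the closure of its range (Reiter and Stegeman, 2000).

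We have $e^U\in\mathcal A$. By dominated convergence, the path $a\mapsto e^U*\mathcal N(0,aI_r)$ is continuous in $\mathcal A$. Its elements take values in $[e^{-\|U\|_\infty},e^{\|U\|_\infty}]$. By the holomorphic functional calculus, their logarithms form a continuous path in $\mathcal A$, which is bounded on $[0,1]$.

Composition with $V$ preserves the norm and commutes with Gaussian convolution. The normalizing constant of $\rho$ depends only on $U$. ∎

## C Proof of Theorem 3

Let $r=\max(1,\lfloor\frac12\sqrt{n/d}\rfloor)$. Then $r\le d/2$ and $\frac14\sqrt{n/d}\le r\le\sqrt{n/d}$.

For $r\le d/2$, covering the rank-$r$ orthogonal projections by Frobenius balls of radius $b\sqrt r$ requires at least $(c/b)^{r(d-r)}$ balls (Pajor, 1998). Take $b$ to be a small absolute constant. We obtain at least $e^{rd}$ projections $\Pi$ with pairwise distances $\|\Pi-\Pi'\|_{\mathrm F}\ge b\sqrt r$.

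For each $\Pi$, choose an orthonormal basis $v_1,\dots,v_r$ of its range and set

$$
\rho_\Pi(x)=1+\frac1{10r}\sum_{j=1}^r\big(\cos(v_j\cdot x)-e^{-1/2}\big),\qquad dP_\Pi=\rho_\Pi\,d\gamma.
$$

Then $\|\rho_\Pi-1\|_{\mathcal B}\le1/2$, so Assumption 1 holds with $B=1$. Under $\gamma$ the summands are independent and centered, with variance at most one. Hence

$$
\mathrm{KL}(P_\Pi\|\gamma)\le\|\rho_\Pi-1\|_{L^2(\gamma)}^2\le\frac1{100r}.
$$

The second Hermite component of $\rho_\Pi$ is $-(x^\top\Pi x-r)/(20r\sqrt e)$. Since $\rho_\Pi\le3/2$, distinct projections in the family satisfy

$$
\int(\sqrt{\rho_\Pi}-\sqrt{\rho_{\Pi'}})^2d\gamma\ge\frac16\|\rho_\Pi-\rho_{\Pi'}\|_{L^2(\gamma)}^2\ge\frac{c\,\|\Pi-\Pi'\|_{\mathrm F}^2}{r^2}\ge\frac cr.
$$

Let $\Pi$ be uniform on the family. Its mutual information with the sample is at most $n/(100r)\le0.16\,rd$. By Fano's inequality, every rule for identifying $\Pi$ errs with probability at least $1-0.16-(\log2)/(rd)\ge2/5$.

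Apply this to the rule that picks the $P_\Pi$ nearest to $\hat Q$ in Hellinger distance. For some $\Pi$, with probability at least $2/5$, the squared Hellinger distance from $\hat Q$ to $P_\Pi$ is at least $c/r\ge c\sqrt{d/n}$. Relative entropy dominates squared Hellinger distance. ∎

## D Proof of Theorem 4

Expand $\chi=\sum_{j\ge q}b_jH_j$ in orthonormal Hermite polynomials. Put $b=\sum_jb_j^2$ and $\chi_\alpha=\sum_j\alpha^jb_jH_j$. Since $|\chi|\le1/2$, we have $0<b\le1/4$.

Let $w$ be a unit vector and $y\sim P_v^s$. By Mehler's formula, $w\cdot y$ has density $1+\chi_\alpha$ with respect to $\mathcal N(0,1)$, where $\alpha=e^{-s}\,w\cdot v$. We also use the moment bound

$$
\mathbb E_v(w\cdot v)^{2q}\le(2q/d)^q.\tag{17}
$$

**Case (a).** Condition on all $Nm$ frequencies, which are independent of $v$ and of the data. The run sees the data only through the independent variables $\omega\cdot y$, one for each frequency. We compare it with the run in which the target is $\gamma$.

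A zero frequency carries no information. A nonzero frequency with direction $w$ contributes relative entropy at most $\|\chi_\alpha\|_{L^2}^2\le(w\cdot v)^{2q}$. By (17) and Pinsker's inequality, the joint laws of $(v,Q_N)$ in the two runs differ in total variation by at most

$$
\sqrt{Nm\,(2q/d)^q/2}\le1/4,
$$

provided $c_q$ is small enough.

In the run with target $\gamma$, the output $Q_N$ is independent of $v$. Since $|\chi(v\cdot x)-\chi(v'\cdot x)|\le1$,

$$
\mathrm{TV}(P_v,P_{v'})\ge\tfrac12\int\big(\chi(v\cdot x)-\chi(v'\cdot x)\big)^2d\gamma\ge b\,(1-|v\cdot v'|^q).
$$

Hence, for fixed $Q_N$, any two vectors in $\{v:\mathrm{TV}(Q_N,P_v)<b/4\}$ satisfy $|v\cdot v'|>1/2$. By Chebyshev's inequality, this set has measure at most $4/d\le1/4$.

In the run with target $P_v$, the event $\mathrm{TV}(Q_N,P_v)<b/4$ therefore has probability at most $1/2$.

**Case (b).** Define the length of the annealing path by

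$$
\ell_v=\int_0^\infty\Big(\int|\partial_s\phi_{P_v^s}(\omega)|^2\,d\Lambda\Big)^{1/2}ds.
$$

For $\omega\neq0$ and $w=\omega/|\omega|$,

$$
|\partial_s\phi_{P_v^s}(\omega)|\le\Big\|\sum_{j\ge q}j\alpha^jb_jH_j\Big\|_{L^2}\le e^{-qs}|w\cdot v|^q\,\|L\chi\|_{L^2}.
$$

Jensen's inequality and (17) give $\mathbb E_v\ell_v\le\|L\chi\|_{L^2}(2q/d)^{q/2}$.

By the expansion in the proof of Lemma 8, an exact gradient step of size $\eta_t\le1/2$ changes $M_\Lambda$ by at most $(-2\eta_t+3\eta_t^2)\|\nabla f_\Lambda\|^2\le0$. A change of noise level increases $\sqrt{M_\Lambda}$ by at most the length of the corresponding part of the path. Since $Q_0=\gamma=P_v^\infty$ and the noise levels are nonincreasing, $\sqrt{M_\Lambda}\le\ell_v$ throughout training.

By (1) and the Cauchy–Schwarz inequality, $|\nabla f_\Lambda|\le\ell_v$ at every step. Thus $|g_N(z)-z|\le N\ell_v$ for all $z$.

The function $\chi(v\cdot x)$ has oscillation at most one, mean $b$ under $P_v$, and mean zero under $\gamma$. Therefore

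$$
\mathrm{TV}(Q_N,P_v)\ge\int\chi(v\cdot x)\,d(P_v-Q_N)\ge b-\|\chi'\|_\infty N\ell_v.
$$

By Markov's inequality, $\ell_v\le2\|L\chi\|_{L^2}(2q/d)^{q/2}$ with probability at least $1/2$. On this event, the right side is at least $b/2$ whenever $N\le c_qd^{q/2}$ and $c_q$ is small enough. Taking also $c_q\le b/4$ proves both cases. ∎
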